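# On the Missing Information of Hard Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard versions of EM, such as k-means and Viterbi training, are thought to be fast because they discard the missing information that slows EM down. How much of it do they discard? We compare the local convergence rates of the hard and soft algorithms in the limit of infinite data, when the means of unit-variance Gaussian outputs are learned and the law of the hidden states is known. For a mixture whose components move apart, the ratio of the hard rate to the soft rate tends to $2/\pi$. For hidden Markov models in the limit of rare switching, the ratio lies between two absolute positive constants. Letting the signal then become weak, we obtain both rate matrices in closed form. The limiting ratio always lies in $[2/3,3/2]$, and both ends are sharp. It equals $1/\zeta(3)$ for the symmetric two-state chain, and it exceeds one for a four-state chain. Hard assignment can therefore increase the missing information.

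## 1 Soft and Hard EM Algorithms

Latent variable models are usually fitted by alternately imputing the hidden variables and re-estimating the parameters. The imputation may be soft, as in EM and Baum–Welch, or hard, as in k-means and Viterbi training [6].

We consider a hidden path $z\in\{1,\dots,K\}^T$, with $K\ge2$, drawn from a known law $P$. We observe
$$x_t=\mu_{z_t}+g_t,\qquad t=1,\dots,T,$$
where the means $\mu_i\in\mathbb R^d$ are distinct and the $g_t$ are independent standard Gaussian vectors. A *path* always means a sequence $s$ with $P(s)>0$. For trial means $\theta$, put
$$L(s)=\log P(s)-\tfrac12\sum_t|x_t-\theta_{s_t}|^2 .$$
With infinitely many independent training sequences, the two algorithms take the following form.

---
**Soft and hard EM for the means**

* **Soft E-step:** set $\gamma(s)\propto e^{L(s)}$.
* **Hard E-step:** let $\gamma$ be the point mass at $\hat s=\arg\max_s L(s)$.
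* **M-step:** with $\gamma_{ti}=\gamma\{s:s_t=i\}$ and $N_i=\mathbb E\sum_t\gamma_{ti}$, replace $\theta_i$ by $M_i(\theta)=N_i^{-1}\,\mathbb E\sum_t\gamma_{ti}x_t$.
---

Both are bound optimizers. They increase $F_S=\mathbb E\log\sum_se^{L(s)}$ and $F_H=\mathbb E\max_sL(s)$, respectively.

The local rate of soft EM is the fraction of missing information [3]. Salakhutdinov, Roweis and Ghahramani [12, §5] suggested that k-means and Viterbi E-steps seem faster because they suppress this information. There is support for this view. On a finite sample k-means is a Newton method [2], and Viterbi training is faster in a solvable model with discrete outputs [1]. Separate convergence bounds are known for EM on well-separated mixtures [8], for k-means [7] and for Baum–Welch [14], and the bias of hard assignment has been studied across noise levels [13]. We know of no earlier determination of the ratio of the two rates in the models below.

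We ask two questions. What fraction of the missing information survives a hard E-step? Can that fraction exceed one?

## 2 Convergence Rates and Missing Information

Let $N$ be the block diagonal matrix of the counts $N_i$. For either algorithm,
$$M(\theta)=\theta+N^{-1}\nabla F(\theta).\tag{1}$$
Define the *missing information* by $I=\nabla^2F+N$, viewed as a quadratic form in $v=(v_1,\dots,v_K)$. At a fixed point where $M$ is differentiable, the rate matrix is $M'=N^{-1}I$.

Write $\theta_s=(\theta_{s_1},\dots,\theta_{s_T})$ and $D_{ss'}=\partial_vL(s)-\partial_vL(s')$. Let $\varphi$ be the standard Gaussian density in any dimension. The hard E-step divides $\mathbb R^{dT}$ into polyhedral cells, and we let $C_{ss'}$ be the common facet, if any, of the cells of $s$ and $s'$. Summing over unordered pairs,
$$I_S(v)=\mathbb E\sum_{\{s,s'\}}\gamma(s)\gamma(s')D_{ss'}^2,\tag{2}$$
$$I_H(v)=\mathbb E_z\sum_{\{s,s'\}}\int_{C_{ss'}}\frac{D_{ss'}^2}{|\theta_s-\theta_{s'}|}\,\varphi(x-\mu_z)\,dA(x).\tag{3}$$
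Where the $\theta_i$ are distinct, $\nabla F_H$ is locally Lipschitz and (3) holds for almost every $\theta$. Equation (2) is the usual posterior variance of the score. For k-means, (3) is Pollard's boundary term [10].

(Proof of (3): The function $\max_sL(s)$ is continuous and piecewise smooth in $(\theta,x)$. Its distributional second derivative in direction $v$ has a regular part, whose expectation is $-v^TNv$, and a term $D_{ss'}^2\,\delta(L(s)-L(s'))$ on each interface. The $x$-gradient of $L(s)-L(s')$ is $\theta_s-\theta_{s'}$, so integration over $x$ gives (3). The result is locally bounded in $\theta$, which gives the Lipschitz property.)

*A hard E-step moves the missing information onto the decision boundaries.* A finite sample almost surely has no points on a given boundary, so differentiating the sample update does not reveal this term.

We measure the rate at a fixed point $\theta^*$ by
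$$\rho=\limsup_{\theta\to\theta^*}\frac{\|M(\theta)-\theta^*\|}{\|\theta-\theta^*\|},\qquad\|v\|^2=v^TN(\theta^*)v .$$
This is the top eigenvalue of $M'$ whenever $M'$ exists, and smaller is faster. The soft rate $\rho_S$ is taken at $\mu$. The hard algorithm is biased, so $\rho_H$ is taken at its own fixed point near $\mu$.

In our models each $z_t$ has a fixed law $p$ with positive entries. Put
$$\lambda(I)=\max_{v\ne0}\frac{I(v)}{\sum_ip_i|v_i|^2},$$
so that $\rho_S=\lambda(I_S)/T$. The hard rate has an asymptotic counterpart.

**Lemma 1.** *Along a sequence of models, suppose that $N_i/T\to p_i$ and $I_H/T\to0$ uniformly on a ball of radius $r$ about $\mu$, and that $|\nabla F_H(\mu)|=o(Tr)$. Then eventually the hard algorithm has exactly one fixed point $\theta^*$ in the ball, and $|\theta^*-\mu|=o(r)$. If also $I_H=\eta\,(I_\infty+o(1))$ uniformly near $\theta^*$, for scalars $\eta>0$ and a fixed form $I_\infty$, then $\rho_H=(\eta/T)(\lambda(I_\infty)+o(1))$.*

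(Proof: We have $\nabla^2F_H=-T(\operatorname{diag}p+o(1))$, so $F_H$ is strongly concave on the ball. The gradient bound places its maximum within $o(r)$ of $\mu$. The Lipschitz map $\nabla F_H(\theta)+N(\theta^*)(\theta-\theta^*)$ vanishes at $\theta^*$ and has derivative $I_H(\theta)+N(\theta^*)-N(\theta)$ almost everywhere. Since $N$ is continuous, substitution in (1) gives the rate.)

Boundary integrals can be bounded by a form of Stein's identity. Given $z$, for any vector $y$ and any locally Lipschitz $\chi$ that has polynomial growth together with its gradient,
$$\sum_{\{s,s'\}}|\theta_s-\theta_{s'}|\int_{C_{ss'}}\chi\,\varphi(x-\mu_z)\,dA=\mathbb E\big[\langle\theta_{\hat s}-y,\ \chi g-\nabla\chi\rangle\mid z\big].\tag{4}$$

(Proof of (4): Apply the divergence theorem to $\chi\varphi\,(\theta_s-y)$ on the cell of $s$, and sum over $s$.)

For a pair of states $i\ne j$ we use the notation
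$$\Delta=|\mu_i-\mu_j|,\qquad e=\frac{\mu_i-\mu_j}{\Delta},\qquad a=\langle v_i,e\rangle,\qquad b=\langle v_j,e\rangle,$$
and we write $w$ for the part of $v_i-v_j$ orthogonal to $e$.

## 3 Two Common Models

### 3.1 Mixtures of Gaussians and k-means

Take $T=1$ and $P=p$. With equal weights the hard algorithm is k-means.

**Theorem 1.** *Fix $K$, $d$, the weights and distinct vectors $\mu_i$, and let the true means be $\kappa\mu_i$. As $\kappa\to\infty$,*
$$\rho_H/\rho_S\to2/\pi .$$

(Proof: Let $\Delta$ be the least distance between the true means. Claim 1 in the appendix gives
$$I_\bullet(v)=c_\bullet\,\frac{\Delta\,\varphi(\Delta/2)}2\Big[\sum_{\text{closest }\{i,j\}}\sqrt{p_ip_j}\,(a+b)^2+o(1)|v|^2\Big],\qquad c_H=1,\quad c_S=\frac\pi2,$$
uniformly within distance $r=\Delta^{-2}$ of the true means. On this ball the misclassification probability is exponentially small in $\Delta^2$. Hence $N_i\to p_i$, and $\nabla F_H=o(r)$ at the centre. Apply Lemma 1.)

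A weaker comparison holds for any overlap. Let $\operatorname{tr}_0I$ be the sum of $I(u,\dots,u)$ as $u$ runs over an orthonormal basis of $\mathbb R^d$. This is the missing information about a common translation of the means.

**Proposition 1.** *Let the weights be equal. Let $\theta$ be distinct centres with $\mathbb E\min_i|x-\theta_i|^2\le d$, for example an optimal k-means solution. Then the form (3) at $\theta$ and the form (2) at $\mu$ satisfy $\operatorname{tr}_0I_H\ge\frac12\operatorname{tr}_0I_S$.*

(Proof: By (3) and (4), $\operatorname{tr}_0I_H=\mathbb E\langle\theta_{\hat s}-\mu_z,g\rangle$. Expanding $\mathbb E|x-\theta_{\hat s}|^2\le\mathbb E|g|^2$ shows that this is at least $\frac12\mathbb E|\theta_{\hat s}-\mu_z|^2$. By (2), $\operatorname{tr}_0I_S$ is the least mean squared error of any estimator of $\mu_z$.)

### 3.2 Hidden Markov Models and Viterbi Training

Let $Q$ be an irreducible Markov generator with stationary law $p$. Let $z$ be the stationary chain of length $T$ with transition matrix $\mathrm{Id}+Q/T$. As $T$ grows, switches become rare while their expected number per sequence stays bounded.

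The remaining uncertainty concerns the times of the switches. Define the *single switch* model by letting the true path change once, from $i$ to $j$. The competing paths have equal prior weight and move the change by $n$ steps, where $|n|\le m$. Let $I_H^{ij}$ and $I_S^{ij}$ be the limits of its forms (3) and (2) as $m\to\infty$. Unless stated otherwise they are evaluated at $\theta=\mu$.

**Theorem 2.** *Fix $Q$ and distinct means $\mu$. For large $T$, Viterbi training has a unique fixed point in a small fixed ball about $\mu$. For both algorithms,*
$$\lim_{T\to\infty}T\rho_\bullet=\lambda\Big(\sum_{i\ne j}p_iQ_{ij}I_\bullet^{ij}\Big)>0.\tag{5}$$
*The ratio $R(\mu)=\lim_{T\to\infty}\rho_H/\rho_S$ has the following properties.*

*(a) $c\le R(\mu)\le C$ for absolute constants $c,C>0$, independent of $K$, $d$, $Q$ and $\mu$.*

*(b) $R(\kappa\mu)\to2/\pi$ as $\kappa\to\infty$.*

*(c) $R(\kappa\mu)\to R_0=\lambda(H)/\lambda(S)$ as $\kappa\to0$, where*
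$$H(v)=\sum_{i\ne j}\frac{p_iQ_{ij}}{\Delta^2}\Big[4(a+b)^2+3|w|^2\Big],\tag{6}$$
$$S(v)=\sum_{i\ne j}\frac{p_iQ_{ij}}{\Delta^2}\Big[4\zeta(3)(a+b)^2+\big(6-4\zeta(3)\big)(a-b)^2+2|w|^2\Big].\tag{7}$$
*Here $\Delta,a,b,w$ depend on the pair $(i,j)$.*

(Proof: Claims 2 and 3, with Lemma 1, give the fixed point and the limit (5). Part (c) follows from Claim 2. By Claim 1, as $\Delta\to\infty$,
$$I_\bullet^{ij}=\tfrac12c_\bullet\,\Delta\,\varphi(\Delta/2)\big[(a+b)^2+o(1)|v|^2\big].$$
The closest pairs with $Q_{ij}>0$ then dominate (5), which proves (b).

For (a), rotational symmetry gives
$$I_\bullet^{ij}(v_i,0)=A_\bullet(\Delta)\,a^2+B_\bullet(\Delta)\,|w|^2,$$
and likewise with $i$ and $j$ exchanged. The four coefficients depend only on $\Delta$. They are positive, because the pair of shifts $\{0,1\}$ already contributes a positive amount, and they are continuous by Claim 2. The ratios $A_H/A_S$ and $B_H/B_S$ tend to $2/3$ and $3/2$ as $\Delta\to0$, by Claim 2. Both tend to $2/\pi$ as $\Delta\to\infty$, by Claim 1. So they are bounded away from $0$ and $\infty$.

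Finally, $I^{ij}_\bullet(v_i,v_j)\le2I^{ij}_\bullet(v_i,0)+2I^{ij}_\bullet(0,v_j)$. Each eigenvalue in (5) therefore lies between that of the block diagonal part of its form and twice that value. This proves (a) and the positivity in (5).)

The three terms in (7) have simple meanings. The first shifts the midpoint of two means along the line joining them, the second changes their distance, and the third rotates the line. *For weak signals, Viterbi training keeps the fraction $1/\zeta(3)\approx0.83$ of the first kind of missing information, removes the second, and multiplies the third by $3/2$.*

## 4 When Does Hardening Help?

No inequality $H\ge cS$ with $c>0$ holds in general, because one term of (7) is absent from (6). The top eigenvalues nevertheless obey sharp bounds.

**Theorem 3.** *For every irreducible $Q$ and all distinct means, the weak-signal ratio of Theorem 2(c) satisfies*
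$$\frac23\le R_0\le\frac32 .$$
*Neither constant can be improved.*

(Proof: Since $1<\zeta(3)<3/2$, we have $H\le\frac32S$ term by term. This gives the upper bound.

For the lower bound, write $S=S_d+S_o$, where $S_d$ is the block diagonal part. Let $\xi$ and $\xi'$ be the parts of $v_i$ and $v_j$ orthogonal to $e$, and put $k=16\zeta(3)-12\approx7.23$. The bracket of the pair $(i,j)$ in $S_o$ is $k\,ab-4\langle\xi,\xi'\rangle$. Its bracket in $\frac32H-S$ is $(12-k)ab+\frac52|\xi-\xi'|^2$. With $\tau=(12-k)/k\in(0,1)$, its bracket in $\frac32H-S-\tau S_o$ is therefore
$$\tfrac52|\xi-\xi'|^2+4\tau\langle\xi,\xi'\rangle\ge0 .$$

Let $v$ maximize $S$ subject to $\sum p_i|v_i|^2=1$. Testing $S$ on one block at a time gives $S_d(v)\le\lambda(S)=S(v)$, so $S_o(v)\ge0$. Hence $\frac32H(v)\ge\lambda(S)$. Sharpness is shown in the next section.)

## 5 Examples

First consider two states in dimension one. Up to a common factor,
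$$H=4(v_1+v_2)^2,\qquad S=6v_1^2+6v_2^2+k\,v_1v_2 .$$
As $p_1\to0$ we have $p_1\lambda(H)\to4$ and $p_1\lambda(S)\to6$. Thus $R_0\to2/3$.

Next let the means be the vertices of the cube $\{0,1\}^d$, and let $Q$ flip each coordinate at the same rate. Both forms split over the $d$ coordinates of the vectors $v_i$, and the Walsh characters diagonalize them. Take coordinate $l$ and the character of a set $U\subseteq\{1,\dots,d\}$. Up to a common factor, its eigenvalues are the sums of the following contributions.

| Edge direction | Hard | Soft |
|---|---|---|
| $l$, if $l\notin U$ | $8$ | $8\zeta(3)$ |
| $l$, if $l\in U$ | $0$ | $12-8\zeta(3)$ |
| each $l'\in U\setminus\{l\}$ | $6$ | $4$ |

Both sums are largest when $U$ contains every direction except $l$. Therefore
$$R_0=\frac{3d+1}{2d-2+4\zeta(3)} .$$
For the symmetric two-state chain, $d=1$, this is $1/\zeta(3)$. For four states on a square it is about $1.03$, and it tends to $3/2$ as $d\to\infty$. *On the square, with a sufficiently weak signal and then sufficiently rare switches, Viterbi training has a worse local rate than Baum–Welch.*

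A reversal also occurs for k-means at moderate overlap. Take equal weights and means $\pm1$ on the line, and let $Z$ be standard normal. The hard algorithm has the fixed point $\pm\mathbb E|1+Z|$, where (3) gives
$$\rho_H=2\varphi(1)\,\mathbb E|1+Z|>0.56 .$$
By (2), the soft eigenvalues are $e^{-1/2}\,\mathbb E\operatorname{sech}Z$ and $e^{-1/2}\,\mathbb E[Z^2\operatorname{sech}Z]$. The first is larger, since $Z^2$ and $\operatorname{sech}Z$ are negatively correlated. Splitting its integral at $|Z|=1$ gives $\rho_S<0.54$.

## 6 Discussion

In the regimes of Theorems 1 and 2, a hard E-step changes the local rate by only a constant factor. Both rates tend to zero there, so $\log\rho_H/\log\rho_S\to1$. To leading order, the two algorithms gain the same number of digits per iteration. In these regimes, any large advantage of hard assignment must come from another source, such as cheaper iterations, behavior far from the optimum, or exact termination on a finite sample.

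Our results are local, concern infinite data, and keep the variances and the law of the hidden states fixed. We have not determined the best constants in Theorem 2(a). Parts (b) and (c), with Theorem 3, show that they cannot be better than $2/\pi$ and $3/2$. For heavily overlapping mixtures, our only general result is Proposition 1.

## A Appendix

Let $\Gamma(s)=L(s)-L(z)$ be the gain of a path over the true one, and assume $|v|\le1$. Positive constants $c,C$ may change from line to line.

**Claim 1.** *Fix $z$ in the mixture of Theorem 1, or in a single switch model with any $m\ge1$. Let $\Delta$ be the least distance between the true vectors $\mu_s$, and let $|\theta-\mu|\le\Delta^{-2}$. As $\Delta\to\infty$, each pair $\{z,s\}$ with $|\mu_s-\mu_z|=\Delta$ contributes*
$$c_\bullet\sqrt{\frac{P(s)}{P(z)}}\;\frac{\varphi(\Delta/2)}\Delta\Big[\tfrac14\Delta^2(a+b)^2+o(\Delta^2)\Big]$$
*to (2) or (3), where $c_H=1$ and $c_S=\pi/2$. If $a=b=0$, the bracket is $|w|^2+o(1)$. All other pairs together contribute $O(e^{-(1+c)\Delta^2/8})$. The estimates are uniform in $\theta$ and $m$.*

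Proof: The paths $s$ and $z$ differ at one site, where they take values $i$ and $j$. The gain $t=\Gamma(s)$ is Gaussian, with variance $\Delta^2+o(1)$ and mean $-\Delta^2/2+\log(P(s)/P(z))+o(1)$. Its density, divided by $\sqrt{P(s)/P(z)}\,\varphi(\Delta/2)/\Delta$, tends to $e^{-t/2}$ and is at most $Ce^{-t/2}$.

Given $t$, the observation at this site is $(\mu_i+\mu_j)/2+O((1+|t|)/\Delta)$, plus standard Gaussian noise orthogonal to $\theta_i-\theta_j$. So $\mathbb E[D_{zs}^2\mid t]$ is the stated bracket.

For fixed $t$, the sum of $e^\Gamma$ over the remaining paths tends to zero in conditional probability. In the mixture, the parallelogram law puts every other mean at distance at least $\sqrt3\Delta/2$ from the midpoint. In the switch, the other sites are independent of $t$, and each further mislabelled site multiplies $\mathbb Ee^{\Gamma/2}$ by $e^{-\Delta^2/8+o(1)}$.

The hard term evaluates the density at $t=0$, so $c_H=1$. In the soft term, $\gamma(z)\gamma(s)$ is bounded by $e^t/(1+e^t)^2$ and converges to it. Dominated convergence gives
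$$c_S=\int_{\mathbb R}\frac{e^{t/2}}{(1+e^t)^2}\,dt=\frac\pi2 .$$

Now take any other pair $\{s,s'\}$. Both $\gamma(s)\gamma(s')$ and the indicator of $C_{ss'}$ are at most $\min(1,e^{\Gamma(s)})\min(1,e^{\Gamma(s')})$. There are two cases.

* The farther path, say $s$, has $|\mu_s-\mu_z|\ge(1+c)\Delta$. We bound the product by $e^{\Gamma(s)/2}$, whose mean is $e^{-(1+o(1))|\mu_s-\mu_z|^2/8}$.
* Both paths are at distance $\Delta$. We bound it by $e^{(\Gamma(s)+\Gamma(s'))/3}$. Since $|\mu_s+\mu_{s'}-2\mu_z|^2\le3\Delta^2$, this has mean $O(e^{-\Delta^2/6})$.

Each exponential, once normalized, just translates the Gaussian density. Integrating $D_{ss'}^2$ against that density, over space or over a hyperplane, costs a factor polynomial in $\Delta$ and the shifts. A shift by $n$ has squared distance $|n|\Delta^2$, so the bounds are summable uniformly in $m$. ∎

**Claim 2.** *As $m\to\infty$, the hard form of the single switch converges uniformly for $\theta$ near $\mu$ to a continuous limit, and the soft form converges at $\theta=\mu$. These limits are unchanged if the log prior of shift $n$ is $n\cdot o(1)$. At $\theta=\mu$ they depend continuously on $\Delta$. As $\Delta\to0$, the forms $\Delta^2I_H^{ij}$ and $\Delta^2I_S^{ij}$ tend to the brackets in (6) and (7).*

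Proof: Put $\theta=\mu+\Delta v$. The gains of the shifts $n$ have the joint law of $X(n\Delta^2)$, where
$$X(t)=\sigma W(t)-\alpha t_+-\beta t_-$$
and $W$ is two-sided Brownian motion. With $u=a-b$ and $y=a+b+|v_i|^2-|v_j|^2$, the parameters are
$$2\alpha=1+u+y,\qquad2\beta=1+u-y,\qquad\sigma^2=(1+u)^2+|w|^2 .$$
The perturbation of the prior changes $\alpha$ and $\beta$ by $o(1)$.

Let $f_H=\mathbb E\max_nX(n\Delta^2)$ and $f_S=\mathbb E\log\big(\Delta^2\sum_ne^{X(n\Delta^2)}\big)$. The missing information is the $\theta$-Hessian of $f_\bullet$, plus $|v_i|^2-|v_j|^2$ times the expected shift. The expected shift equals $(\partial_\beta-\partial_\alpha)f_\bullet/\Delta^2$, which vanishes by symmetry when $\alpha=\beta$. It therefore suffices to control two derivatives of $f_\bullet$ near $(\alpha,\beta,\sigma)=(\frac12,\frac12,1)$. We use the variable $Y=\sup_t(|W(t)|-|t|/4)$, which has an exponential tail.

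*Hard derivatives.* By homogeneity take $\sigma=1$. For any closed set $\mathcal T\ni0$, let $V_l$ be the maximum of $X$ on $\mathcal T\cap[-l,l]$. At $\alpha=\beta=\frac12$,
$$0\le V_l-V_{l-1}\le\big(Y-(l-1)/4\big)_+ ,$$
so $\|V_l-V_{l-1}\|_2\le Ce^{-cl}$.

The Cameron–Martin density that changes the drifts to $(\alpha,\beta)$ on $[-l,l]$ is entire in $(\alpha,\beta)$. Its $L^2$ norm is at most $e^{r^2l}$ on the complex polydisc of radius $r$ about $(\frac12,\frac12)$. For small $r$, the series $\sum_l\mathbb E_{\alpha,\beta}(V_l-V_{l-1})$ thus extends $\mathbb E\sup_{\mathcal T}X$ holomorphically to this polydisc, with a bound independent of $\mathcal T$.

For real drifts, dominated convergence applies when $m\to\infty$, when $\Delta$ tends to a positive value, and when $\Delta\to0$. Vitali's theorem then gives locally uniform convergence of all derivatives.

*Soft derivatives.* The first two derivatives of $f_S$ are expected posterior means and covariances of $(W(t),t_+,t_-)$. For bounded $\Delta$ and $m\Delta^2\ge1$, comparison with the sites in $[-1,1]$ bounds the posterior mass of $\{|t|>h\}$ by $Ce^{CY-h/8}$. The posterior second moments are therefore at most $C(1+Y)^2$. Dominated convergence again applies to all three limits, and the sums become integrals as $\Delta\to0$.

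*The Brownian limit.* Put $r_\pm=(1+u\pm y)/\sigma^2$. The suprema of $X$ on the two half-lines are independent exponential variables with rates $r_\pm$. Hence
$$f_H=\frac1{r_+}+\frac1{r_-}-\frac1{r_++r_-}=\tfrac32(1+u)+2(a+b)^2+\tfrac32|w|^2+O(|v|^3).$$

Dufresne's identity [4] states that $\int_0^\infty e^{\sigma W(t)-\alpha t}dt$ has the law of $2/(\sigma^2G)$, where $G$ is a Gamma variable of shape $2\alpha/\sigma^2$ and scale one. With $\psi$ the digamma function, it gives
$$f_S=\log(2/\sigma^2)+\psi(r_++r_-)-\psi(r_+)-\psi(r_-).$$
We have $\frac12(r_++r_-)=1-u+u^2-|w|^2+O(|v|^3)$. Using $\psi'(2)-\psi'(1)=-1$, $\psi''(1)=-2\zeta(3)$ and $\psi''(2)=2-2\zeta(3)$, we get
$$f_S=\text{const}+2\zeta(3)(a+b)^2+\big(3-2\zeta(3)\big)u^2+|w|^2+O(|v|^3).$$
The two Hessians in $v$ are the brackets in (6) and (7). ∎

The first soft coefficient is equivalent to Rubin and Song's value $16\zeta(3)$ for the Bayes risk of locating a change point [11], a problem that goes back to [5]. Obtaining that value by differentiating an expected logarithm is the approach of Novikov and Kordzakhia [9].

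**Claim 3.** *In the model of Theorem 2, there is a fixed ball about $\mu$ on which the hard algorithm satisfies $N_i/T\to p_i$ and $I_H(\theta)\to\sum p_iQ_{ij}I_H^{ij}(\theta)$ uniformly, outside a null set. Moreover, $\nabla F_H(\mu)=o(T)$ and $I_S(\mu)\to\sum p_iQ_{ij}I_S^{ij}$.*

Proof: Let $|s|$ be the Hamming distance from $s$ to $z$, let $J(s)$ be the number of jumps of $s$, and put $m=\lceil\log^3T\rceil$. Call a quantity *negligible* if it is smaller than every negative power of $T$.

Choose the ball so small that, for $q\in\{\frac14,\frac34\}$, the likelihood ratio of any wrong label to the true label at one site has $q$-th moment at most $e^{-3c}$. This is possible because these moments are below one at $\theta=\mu$.

For a set $B$ of observations, let $B^+$ be its Euclidean 1-neighbourhood. Since $\{\Gamma(s)\ge0\}^+\subseteq\{\Gamma(s)\ge-C\sqrt{|s|}\}$, Chernoff's bound gives
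$$\mathbb P\big(\{\Gamma(s)\ge0\}^+\mid z\big)+\mathbb E\big[\min(1,e^{\Gamma(s)})\mid z\big]\le C\Big(\frac{P(s)}{P(z)}\Big)^qe^{-2c|s|}.\tag{8}$$

*Step 1: errors other than shifts are rare.* A *run* is a path that differs from $z$ exactly on an interval. Every path decomposes into runs, and by the Markov property its gain is the sum of theirs. Deleting a run $r$ shows that an optimal path can contain it only if $\Gamma(r)\ge0$. It also shows that the posterior probability of containing $r$ is at most $\min(1,e^{\Gamma(r)})$.

Fix an interval of length $n$. Suppose the run has $j$ jumps, and $z$ has $j'$ jumps, on the edges meeting this interval. Take $q=\frac34$ if $j\ge j'$ and $q=\frac14$ otherwise. Sum (8) over such runs and average over $z$. Counting the positions and targets of the jumps bounds the result by
$$Ce^{-2cn}\,\frac{(Cn)^{j+j'}}{j!\,j'!}\;T^{-(3\max(j,j')+\min(j,j'))/4}.\tag{9}$$

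If the interval touches neither end of the sequence, then $j+j'\ge2$. The case $j=j'=1$ is exactly a *shift* of one jump of $z$. In all other interior cases, the last factor of (9) is at most $T^{-\max(3,\,j+j')/2}$. Summing over $j$, $j'$, $n$ and the $T$ positions gives $O(T^{-1/2})$.

An interval touching one end has $j+j'\ge1$ and only two possible positions, so these intervals also contribute $O(T^{-1/2})$. The whole sequence contributes a negligible amount. Thus the expected sum of (8) over all runs that are not shifts is $O(T^{-1/2})$.

*Step 2: large errors are negligible.* The event $J(z)>\log T$ has negligible probability. Outside it, use $P(s)/P(z)\le(CT)^{J(z)+1}(C/T)^{J(s)}$ together with
$$\sum_s(C/T)^{3J(s)/4}e^{-c|s|}\le C^{J(z)+1}.$$
To check the last bound, treat each constant stretch of $z$ separately and drop the jump costs between stretches. Runs interior to a stretch have at least two jumps, so their total weight is $O(T^{-1/2})$. Runs touching its ends have total weight $O(1)$. The sum over collections of runs is at most the exponential of the total weight.

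It follows that (8), with $q=\frac34$ and summed over $|s|>m$, is at most $e^{-cm+C\log^2T}$. This is negligible.

*Step 3: a restricted model.* Call $z$ *regular* if $J(z)\le\log T$ and its jumps are more than $3m$ from each other and from the ends. This fails with probability $O(m/T)$. For regular $z$, let $\mathcal S(z)$ consist of the paths obtained by shifting each jump by at most $m$. Otherwise let $\mathcal S(z)=\{z\}$.

Given $z$, define two closed sets of observations.

* $B_2$ is the set where $\max_t|g_t|\ge\log T$, or where some path with $|s|>m$ has $\Gamma(s)\ge0$. It is the whole space if $J(z)>\log T$.
* $B_1$ is the union of $B_2$ and the set where some run other than a shift has nonnegative gain. It is the whole space if $z$ is not regular.

By Steps 1 and 2, $\mathbb P(B_1^+)=O(T^{-1/2})$ and $\mathbb P(B_2^+)$ is negligible. Outside $B_1$, every optimal path lies in $\mathcal S(z)$. So the full and restricted models have the same facets there.

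*Step 4: the other facets contribute little.* This step applies to both models. Outside $B_2$, optimal paths have $|s|\le m$, so on their facets
$$D_{ss'}^2/|\theta_s-\theta_{s'}|^2\le C(m\log T)^2.$$
Apply (4) with $y=\theta_z$ and $\chi=(1-\operatorname{dist}(x,B_1))_+$. Averaged over $z$, its right side is at most
$$C\,\mathbb E\big[|\hat s|\,(1+\max_t|g_t|);\ B_1^+\big]=O(T^{-1/2}m\log T).$$
Hence the parts of the facets in $B_1\setminus B_2$ contribute $o(1)$ to (3).

On $B_2$, use the crude bound $D_{ss'}^2\le CT^2(1+|g|^2)$, and apply (4) with $\chi=(1+|g|^2)(1-\operatorname{dist}(x,B_2))_+$. By Cauchy–Schwarz the contribution is at most $T^C\,\mathbb P(B_2^+)^{1/2}$, which is negligible. So the full and restricted hard forms differ by $o(1)$, uniformly in $\theta$.

The same estimates give $\mathbb E[|\hat s|(1+\max_t|g_t|)]=O(m\log T)$. This proves the statements about $N_i$ and $\nabla F_H(\mu)$.

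*Step 5: the soft form.* By Steps 1 and 2, the expected posterior mass outside $\mathcal S(z)$ is $O(T^{-1/2})$, and that of $\{|s|>m\}$ is negligible. Also $|D_{sz}|\le C|s|(1+\max_t|g_t|)$, and $|s|\le m\log T$ on $\mathcal S(z)$. Conditioning the posterior on $\mathcal S(z)$ therefore changes the expected variance of the score by $o(1)$.

*Step 6: summing over switches.* In the restricted model the jumps shift independently, so both forms are sums of single switch forms. The holding probabilities give shift $n$ a log prior of $n\cdot O(1/T)$. The expected number of jumps from $i$ to $j$ in regular paths tends to $p_iQ_{ij}$. Claim 2 completes the proof. ∎
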